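# The Exact Worst-Case Regret of Adaptive Iterative Reasoning from a Non-Strategic Level 0

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative models of human play combine a non-strategic "level 0" with a few steps of strategic reasoning. ElementaryNet keeps its level 0 non-strategic by showing each of its components only one number, a potential, per outcome. We determine how close to Nash equilibrium this design can get in two-player games. We allow finitely many piecewise smooth potentials of the raw payoffs, arbitrary measurable response functions, and weights, beliefs and precisions chosen separately for each game. We measure regret as a fraction of each player's payoff range, in the worst case over games of all sizes.

With no reasoning, the optimal regret is exactly $1/2$. With one step it is exactly $(3-\sqrt5)/2\approx0.382$, and no fixed number of further steps improves it. If level 0 sees only the player's own payoffs, the optimum is $1/2$ at every positive depth. By this measure, a rich level 0 is worth more than any number of additional levels. When payoffs are normalized before the potentials are applied, we prove a lower bound of $1/8$ for linear potentials at every depth, which we do not claim is tight.

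## 1 Introduction

Many successful models of play in unrepeated games have two parts. A level-0 rule describes agents who form no beliefs about their opponents. Higher levels respond, perhaps noisily, to the levels below them, as in the cognitive hierarchy model (Camerer, Ho, and Chong 2004) and its quantal version, QCH. Interpreting such a model requires knowing how much each part can accomplish.

This became a practical concern when level 0 became a neural network. GameNet (Hartford, Wright, and Leyton-Brown 2016) predicted best with no higher levels at all, and d'Eon et al. (2025) showed that its level 0 can emulate a strategic agent. Their replacement, ElementaryNet, mixes the *elementary models* of Wright and Leyton-Brown (2020), each of which compresses the two payoffs at an outcome into one number. They proved that ElementaryNet cannot equal a quantal best response to a dominance-responsive opponent. In experiments, they found that restricting level 0 to the player's own payoffs was costly, while the number of higher levels mattered relatively little.

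Their theorem leaves open how much of the *effect* of reasoning a non-strategic level 0 can deliver. Can it stand in for many levels? Can it start the hierarchy so well that a few steps reach equilibrium? The second question is especially relevant to their proposal to let another network set the strategic parameters game by game, following Zhu et al. (2024). If the combined model could always reproduce equilibrium play, its depth would say little about the limits of anyone's rationality.

Work on approximate equilibria supplies a yardstick: the largest fraction of a player's payoff range that they could gain by deviating. Two best responses guarantee $1/2$ (Daskalakis, Mehta, and Papadimitriou 2009). Fictitious play approaches this guarantee and can fail to beat it (Conitzer 2009; Goldberg et al. 2013), and strategies of bounded support cannot beat it (Feder, Nazerzadeh, and Saberi 2007). Starting from solutions of zero-sum games gives $0.382$ (Bosse, Byrka, and Markakis 2010; Czumaj et al. 2019).

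These lower bounds do not apply to an arbitrary level 0, which can use large supports and unlimited computation. Communication lower bounds do allow unlimited computation. Goldberg and Pastink (2014) proved a bound of $0.501$ for players who see only their own payoffs and do not communicate, and Babichenko and Rubinstein (2017) obtained a small constant for protocols with limited interaction. Neither treats potentials that combine the two players' payoffs.

We determine the best possible worst-case regret when potentials are piecewise smooth, act on the raw payoffs, and feed a hierarchy whose parameters may depend on the game.

| Level 0 sees | Steps of reasoning | Optimal worst-case regret |
|---|---|---|
| own payoffs only | any fixed $L\ge1$ | $1/2$ |
| finitely many potentials | none | $1/2$ |
| finitely many potentials | any fixed $L\ge1$ | $(3-\sqrt5)/2$ |

First, in Section 3, we attain these values by short variations on the algorithms above. Two of ElementaryNet's fixed potentials suffice. We also show that an ordinary cognitive hierarchy over these potentials, with fixed parameters and two strategic levels, has a better guarantee than own-payoff reasoning of any depth.

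Second, in Sections 4 and 5, we prove the matching lower bounds, which are our main contribution. They cover every choice of response functions, and hence every trained ElementaryNet. They also show that the algorithm of Czumaj et al. is optimal among those that extract boundedly many strategies from each payoff matrix separately and then mix and best respond for boundedly many rounds. The better guarantees of Tsaknakis and Spirakis (2008), Deligkas, Fasoulakis, and Markakis (2023), and Li and Li (2026) therefore require operations outside this class.

Finally, in Section 6, we consider payoffs that are normalized before the network sees them, as in the experiments of d'Eon et al. Here we do not obtain the exact value, but we prove that it is at least $1/8$ for any finite number of linear potentials and any fixed depth.

## 2 Preliminaries

A two-player game $G=(A,u)$ has finite action sets $A_1,A_2$ and real utility functions $u_1,u_2$, with matrices $U^1,U^2$. A *behavior* of player $i$ is a distribution $s_i\in\Delta(A_i)$. Utilities extend to profiles $s=(s_1,s_2)$ by independent randomization.

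**Definition 2.1.** Let $r_i(s)=\max_{a_i}u_i(a_i,s_{-i})-u_i(s)$. The *regret* of $s$ in $G$ is
$$\varepsilon(G,s)=\max_{i\in\{1,2\}}\frac{r_i(s)}{\max u_i-\min u_i},$$
where $0/0=0$.

Thus $s$ is a Nash equilibrium exactly when its regret is zero. Throughout, we write
$$t=\frac{\sqrt5-1}{2},\qquad \gamma=\frac{3-\sqrt5}{2},\qquad\text{so that}\qquad \gamma=t^2=1-t.$$

### 2.1 Level-0 Specifications

**Definition 2.2.** A *potential* is a function $\varphi:\mathbb R^2\to\mathbb R$ that is *piecewise smooth*, meaning continuously differentiable on a dense open set. Its potential matrix is $\Phi(G)=[\varphi(u_1(a),u_2(a))]_{a\in A}$. A *component* for player $i$ is a map $G\mapsto\psi(\Phi(G))\in\Delta(A_i)$, where the *response function* $\psi$ is Borel measurable for each matrix size. A *level-0 specification* is a nonempty finite list of components for each player. We write $P$ for the total number of components.

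A specification is *linear* if all its potentials are linear, and *dictatorial* if each depends on only one argument. It is *own-payoff* if the potentials of player $i$ depend only on $u_i$. The uniform level 0 is own-payoff.

An ElementaryNet is a convex combination of linear components. Definition 2.2 also admits nonlinear potentials such as $|x-y|$, $\min(x,y)$, and arbitrary ReLU networks. Wright and Leyton-Brown require potentials to be dictatorial or "non-encoding". Our upper bounds use dictatorial potentials, and our lower bounds do not need this requirement.

### 2.2 Iterative Reasoning

**Definition 2.3.** A behavior $s_i$ is a *reply* to $s_{-i}$ if it is a best response, or if it is *monotone*:
$$u_i(a_i,s_{-i})\ge u_i(a_i',s_{-i})\quad\Longrightarrow\quad s_i(a_i)\ge s_i(a_i').$$

This is a weak form of the monotonicity axiom of Goeree, Holt, and Palfrey (2005). Logit response satisfies it at every nonnegative precision. Neither replies nor regret change when a player's utility undergoes an increasing affine transformation.

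**Definition 2.4.** Fix a level-0 specification and a game $G$. Let $S_i^0$ be the convex hull of the outputs of player $i$'s components. Let $S_i^{k+1}$ be the convex hull of $S_i^k$ and all replies to members of $S_{-i}^k$. The profiles in $S_1^L\times S_2^L$ are *reachable at depth $L$*. A *depth-$L$ model* is any map $f$ that selects such a profile in every game. Its *worst-case regret* is $\sup_G\varepsilon(G,f(G))$.

Level-$k$, cognitive hierarchy and QCH models with levels $0,\dots,L$ are depth-$L$ models. So are their *adaptive* versions, in which a controller sees the whole game and chooses all weights, beliefs and precisions, separately for each player and level.

## 3 A Rich Level 0 Can Replace Deep Reasoning

The behaviors in this section are unaffected by rescaling either utility, so we analyze them with each utility rescaled to $[0,1]$.

Let $v_i$ be the value of the zero-sum game in which player $i$ maximizes $u_i$ and the opponent minimizes it. Let $m_i$ and $p_{-i}$ be their optimal behaviors of least Euclidean norm. For all $s_i$ and $s_{-i}$,
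$$u_i(m_i,s_{-i})\ge v_i,\qquad u_i(s_i,p_{-i})\le v_i.\tag{1}$$
The cautious behavior $m_i$ depends only on $U^i$, and the punishing behavior $p_i$ depends only on $U^{-i}$. Both maps are semialgebraic, hence Borel, and both are permutation equivariant. They are therefore components for ElementaryNet's "own" and "opp" potentials. We call them the *minimax specification*.

**Proposition 3.1.**

1. *Over the minimax specification, the depth-0 model $s_i=(m_i+p_i)/2$ has worst-case regret at most $1/2$.*
2. *Over the same specification, some depth-1 model has worst-case regret at most $\gamma$.*
3. *Some own-payoff depth-1 model has worst-case regret at most $1/2$.*

Part 2 is a variant of the algorithm of Czumaj et al. (2019) that uses only one best response. Part 3 is the construction of Daskalakis, Mehta, and Papadimitriou (2009).

*Proof.* For part 1, (1) shows that player $i$ earns at least $v_i/2$ and that no action earns more than $v_i/2+1/2$.

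For part 2, if $v_1,v_2\le\gamma$, play $(p_1,p_2)$. No action then earns more than $\gamma$. Otherwise, suppose without loss of generality that $v_1>\gamma$. Let $z$ be a best response to $m_1$, and play $(m_1,\gamma p_2+tz)$. Player 2 best responds with probability $t$, so $r_2\le\gamma$. By (1),
$$r_1\le \gamma v_1+t-v_1=t(1-v_1)\le t^2=\gamma.$$

For part 3, let player 1's component be the uniform behavior $e$. Let player 2's component $z$ be uniform over the best responses to $e$, which depend only on $U^2$. Let $w$ be a best response to $z$, and play $((e+w)/2,z)$. Player 1 best responds with probability $1/2$, and player 2 best responds to half of player 1's mixture. Both regrets are at most $1/2$. ∎

Part 2 uses weights that depend on the game. Fixed weights are already enough to get below $1/2$.

**Proposition 3.2.** *Consider the cognitive hierarchy model with exact best responses, level-0 behavior $s_i^0=\gamma m_i+tp_i$, and level distribution $D(0)=t$ and $D(1)=\dots=D(L)=\gamma/L$. Its worst-case regret is at most*
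$$\gamma+\gamma^2\,\frac{L+1}{2L}.$$
*This is below $0.492$ for $L\ge2$, and its limit is below $0.455$.*

*Proof.* We adapt Conitzer's (2009) analysis of fictitious play. Let $s_i^k$ be the level-$k$ behavior. Extending $u_1$ linearly, put
$$Y_k=\sum_{l\le k}D(l)s_2^l,\qquad V_k=\max_{a_1}u_1(a_1,Y_k).$$
Since $Y_0=t^3m_2+t^2p_2$, we have $V_0\le t^3+t^2v_1$. Also $V_k\le V_{k-1}+\gamma/L$.

For $k\ge1$, level $k$ best responds to $Y_{k-1}$. Payoffs are nonnegative, so it earns at least $V_{k-1}$ against the full population $Y_L$. The mass $t^3$ on $m_1$ contributes at least $t^3v_1$ to player 1's payoff. Therefore
$$
\begin{aligned}
r_1&\le tV_L+\frac\gamma L\sum_{k=1}^L(V_L-V_{k-1})-t^3v_1\\
&\le t(t^3+t^2v_1+t^2)+\gamma^2\frac{L+1}{2L}-t^3v_1\\
&=\gamma+\gamma^2\frac{L+1}{2L}.
\end{aligned}
$$
The argument for player 2 is symmetric. ∎

These upper bounds describe what ElementaryNet's information bottleneck permits. Their response functions solve linear programs, and we do not claim that a network of fixed size computes them in all games.

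## 4 Further Reasoning Does Not Improve the Guarantee

The minimax specification uses only two potentials, and Proposition 3.1 uses at most one reply. Our main theorem says that additional potentials, better response functions and deeper reasoning all fail to improve on it.

**Theorem 4.1.** *Fix a level-0 specification as in Definition 2.2 and a number $\eta>0$.*

1. *There is a game in which every profile reachable at depth 0 has regret at least $1/2-\eta$.*
2. *For every $L\ge1$, there is a game in which every profile reachable at depth $L$ has regret at least $\gamma-\eta$.*

*Consequently, the minimum worst-case regret over all specifications and all depth-$L$ models is $1/2$ for $L=0$ and $\gamma$ for every $L\ge1$.*

In the games we construct, each player's payoffs contain a secret key. A player who uses both keys enters a contest in which the higher rank wins and the top rank always wins. We show that no component finds both keys, that each reply climbs at most one rank, and that all play below the top rank has large regret.

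The device of guessing a small set of keys and exchanging one guess follows Goldberg and Pastink (2014, Lemma 1). Contests to name a higher number are a familiar obstacle to best-response procedures (see Conitzer 2009; Zhang and Sandholm 2024).

### 4.1 Keyed Games

Fix $L\ge0$ and $0<\delta<1/10$, and set
$$N=L+1,\qquad q=\lceil1/\delta\rceil,\qquad \tau=\frac{\delta}{qN},\qquad \theta=\frac\tau4,\qquad M=\lceil1/\theta\rceil+1.$$
There are $K\ge q$ *keys*, where $K$ will be chosen later. There is also a finite set of *marks*, containing $M^{N-r}$ marks of *rank* $r$ for each $r=1,\dots,N$.

A *plan* $g$ selects exactly $q$ keys and assigns a mark to each, with repetition allowed. Write $g(b)$ for the rank of the mark on key $b$, and put $g(b)=0$ if $b$ is unmarked. Let $|g|=\sum_b g(b)$, so that $\tau|g|\le\delta$.

An action consists of a key and a plan. We write $(a,g)$ for an action of player 1 and $(b,h)$ for an action of player 2. The plan specifies which rank to use against each key the opponent might choose. Define
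$$
W(r,r';v)=\begin{cases}
v,& r=0,\\
1,& r>r'\text{ or }r=N,\\
0,&\text{otherwise.}
\end{cases}
$$
A player who has not marked the opponent's key thus receives a default value $v$.

**Definition 4.2.** A *keyed game* with *true keys* $a^*,b^*$ has utilities
$$
\begin{aligned}
u_1&=c_1(a,b)+d_1(a)\,W\big(g(b),h(a);\nu_1(b)\big)-\tau|g|,\\
u_2&=c_2(a,b)+d_2(b)\,W\big(h(a),g(b);\nu_2(a)\big)-\tau|h|,
\end{aligned}
$$
where $d_1(a^*)=d_2(b^*)=1$ and the *defaults* $\nu_1,\nu_2$ take values in $[0,1]$. The game is *basic* if $c_1=c_2=0$, $d_1(a)=\mathbf 1[a=a^*]$ and $d_2(b)=\mathbf 1[b=b^*]$. A *perturbation* adds a number in $[0,\theta]$, possibly zero, to each payoff.

The *height* of $(a,g)$ is $g(b^*)$ if $a=a^*$, and zero otherwise. The height of $(b,h)$ is $h(a^*)$ if $b=b^*$, and zero otherwise. A behavior is *$k$-low* if it puts probability at most $\theta$ on heights greater than $k$.

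### 4.2 Replies Climb One Rank at a Time

**Lemma 4.3.** *In a perturbed keyed game, suppose that every component's output is 0-low. Then every member of $S_i^k$ is $k$-low, for $0\le k\le L$.*

*Proof.* Convex combinations preserve $k$-lowness. By induction and symmetry, it suffices to show, for $k<L$, that a reply to a $k$-low behavior $s_2$ is $(k+1)$-low.

Let $(a^*,g)$ have height at least $k+2$. Obtain $g'$ by replacing the mark on $b^*$ with any mark of rank $k+1$. Against $(b,h)$ with $b\ne b^*$, the two plans have the same $W$-term. Against $(b^*,h)$ with $h(a^*)\le k$, both $W$-terms equal 1. The remaining actions have probability at most $\theta$ under $s_2$.

The replacement saves at least $\tau$ in the last term of the utility, and the perturbation changes the comparison by at most $\theta$. Hence
$$u_1((a^*,g'),s_2)-u_1((a^*,g),s_2)\ge\tau-2\theta>0.\tag{2}$$
In particular, no best response uses a height greater than $k+1$.

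Now consider a monotone reply. Group together the actions of positive height that differ only in the mark on $b^*$. Each group has $M^{N-k-1}$ actions of height $k+1$ and fewer than $M^{N-k-1}/(M-1)$ actions of greater height. By (2), each of the latter is at most as likely as each of the former. Summing over groups, heights greater than $k+1$ have probability at most $1/(M-1)\le\theta$. ∎

### 4.3 No Component Finds Both Keys

We will choose the true keys at random and use the following observation.

**Lemma 4.4.** *Suppose a behavior is determined by information conditional on which one of the two true keys is uniform over $J$ values. Then the expected probability that it assigns to positive heights is at most $q/J$.*

*Proof.* The action $(a,g)$ has positive height only if $a^*=a$ and $b^*$ is one of the $q$ keys marked by $g$. One of these two events has conditional probability at most $q/J$. Average over the behavior. Player 2 is symmetric. ∎

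**Lemma 4.5.** *Fix a level-0 specification and $v\in[0,1]$, and let $K\ge2Pq/\theta$. There is a perturbed basic keyed game with defaults $\nu_1\equiv\nu_2\equiv v$ such that, after a suitable increasing affine transformation of each utility, every component's output is 0-low.*

*Proof.* Choose an open rectangle on which all the potentials are continuously differentiable. Consider the potentials in turn. Whenever $\partial_2\varphi$ is not identically zero on the current rectangle, shrink the rectangle so that $\partial_2\varphi$ vanishes nowhere on it. On the final rectangle $Q$, each potential either depends only on its first argument (*type I*) or has $\partial_2\varphi\ne0$ everywhere (*type II*).

Choose $(x_0,y_0)$ and $\beta>0$ with $\{x_0\}\times[y_0-2\beta,y_0+2\beta]\subset Q$. Draw $a^*,b^*$ independently and uniformly, and let $u_1,u_2$ be the basic utilities. Note that $U^1$ depends only on $a^*$, and $U^2$ only on $b^*$. Independently, draw a matrix $\xi$ with independent entries uniform on $[0,\theta]$. For $\alpha\ge0$, let $G_\alpha$ have utilities
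$$x_0+\alpha u_1\qquad\text{and}\qquad y_0+\beta(u_2+\xi).$$
For small $\alpha$, all its payoff pairs lie in $Q$.

A type I potential matrix is determined by $a^*$. By Lemma 4.4, its component puts expected probability at most $q/K$ on positive heights. At $\alpha=0$, a type II potential matrix is determined by $(b^*,\xi)$, so the same bound holds there.

We extend the latter bound to small positive $\alpha$. Conditional on the true keys, the entries of a type II potential matrix are independent. Each has the form $F_\alpha(Y)$, where $F_\alpha(y)=\varphi(x_0+\alpha c,y)$ for a constant $c$, and $Y$ is uniform on a compact interval $I$ that does not depend on $\alpha$. The map $F_\alpha$ is strictly monotone, so this entry has density
$$\frac{1}{|I|\,\big|F_\alpha'(F_\alpha^{-1}(z))\big|}\qquad\text{for }z\in F_\alpha(I).$$
As $\alpha\to0$, both $F_\alpha$ and $F'_\alpha$ converge uniformly on $I$, and $F_0'$ does not vanish. The densities therefore converge almost everywhere to the density at $\alpha=0$. By Scheffé's lemma, they converge in $L^1$.

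There are finitely many entries and finitely many pairs of keys. Hence the joint law of the keys and the potential matrix converges in total variation. For small $\alpha>0$, every component thus puts expected probability at most $2q/K$ on positive heights.

The sum of these expectations is at most $2Pq/K\le\theta$. In some realization, the sum of the probabilities is at most $\theta$. ∎

### 4.4 Play Below the Top Rank Has Large Regret

We describe a deviation for player 1. Player 2's is symmetric. Draw $(a,g)$ from $s_1$. If $b^*$ is unmarked, choose one of the $q$ marked keys uniformly and move its mark to $b^*$. Then replace every mark with the mark of rank $N$. Call the resulting plan $g^+$, and play $(a^*,g^+)$. This action is independent of the opponent's, so its expected gain is at most $r_1(s)$.

For fixed $(a,g)$ and $(b,h)$, put
$$W_1=W(g(b),h(a);\nu_1(b)),\qquad W_1^+=\mathbb E\,W(g^+(b),h(a^*);\nu_1(b)).$$
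The plan $g^+$ yields 1 at every key it marks and the default at every other key. It marks $b^*$, and it retains each key marked by $g$ with probability at least $1-1/q$. Therefore
$$W_1^+\ge\nu_1(b),\qquad W_1^+\ge W_1-\delta,\qquad W_1^+=1\ \text{ if }b=b^*.\tag{3}$$

Divide each player's actions into three classes: $O$ (wrong key), $B$ (true key and height zero), and $H$ (positive height).

**Lemma 4.6.** *In a perturbed basic keyed game, there are nonnegative functions $\ell_1,\ell_2$ on action profiles such that*
$$r_i(s)\ge\mathbb E_s[\ell_i]-4\delta$$
*whenever $s_1$ and $s_2$ are $L$-low. The pair $(\ell_1,\ell_2)$ is given below, with player 1's class as the row and each default evaluated at the opponent's key.*

| | $O$ | $B$ | $H$ |
|---|---|---|---|
| $O$ | $(\nu_1,\nu_2)$ | $(1,0)$ | $(1,0)$ |
| $B$ | $(0,1)$ | $(1-\nu_1,1-\nu_2)$ | $(1-\nu_1,0)$ |
| $H$ | $(0,1)$ | $(0,1-\nu_2)$ | $\ell_1+\ell_2\ge1$ |

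*Proof.* The deviation increases $\tau|g|$ by at most $\delta$, and the perturbation costs at most $\theta\le\delta$. Its gain is thus at least $W_1^+-\mathbf 1[a=a^*]W_1-2\delta$. By (3), this is at least $\ell_1-3\delta$, where
$$
\ell_1=\begin{cases}
\nu_1(b),&a\ne a^*,\ b\ne b^*,\\
1,&a\ne a^*,\ b=b^*,\\
0,&a=a^*,\ b\ne b^*,\\
1-W_1,&a=a^*,\ b=b^*.
\end{cases}
$$
Define $W_2$ and $\ell_2$ symmetrically. This gives every entry except $(H,H)$.

In that entry, a player whose height is weakly lower has $W_i=0$, unless both heights equal $N$. Redefine $\ell_1=1$ on those exceptional profiles. They have probability at most $\theta$, so this costs at most another $\delta$. ∎

*Proof of Theorem 4.1.* Take the game from Lemma 4.5, with $v$ chosen below, and let $s$ be reachable at depth $L$. Affine transformations preserve replies and regret, so we may calculate in the perturbed basic game. There each payoff range is at most $1+2\delta$. By Lemma 4.3, both behaviors are $L$-low, and Lemma 4.6 applies. Put $\ell=\max_i\mathbb E_s[\ell_i]$.

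For $L=0$, choose $v=1/2$. Then $\ell_1+\ell_2=1$ whenever both actions lie in $O\cup B$. This event has probability at least $1-2\theta$, so $\ell\ge1/2-\theta$. The regret is at least $(1/2-5\delta)/(1+2\delta)$.

For $L\ge1$, choose $v=\gamma$. We claim that $\ell\ge\gamma$. Using $t+t^2=1$, the values of $\ell_1+t\ell_2$ are:

| | $O$ | $B$ | $H$ |
|---|---|---|---|
| $O$ | $t$ | $1$ | $1$ |
| $B$ | $t$ | $1$ | $t$ |
| $H$ | $t$ | $t^2$ | $\ge t$ |

Suppose first that $s_1(H)\le t$. The average of the middle column under $s_1$ is
$$1-t\,s_1(H)\ge1-t^2=t.$$
Every entry in the other columns is at least $t$. Hence $(1+t)\ell\ge t$, which gives $\ell\ge t^2=\gamma$. The case $s_2(H)\le t$ is symmetric.

Otherwise, $(H,H)$ has probability greater than $t^2$. By Lemma 4.6, $\ell_1+\ell_2\ge1$ on this event, and $\ell_1+\ell_2\ge t$ everywhere, since $2t^2>t$. Thus
$$2\ell\ge t+(1-t)t^2=t+t^4=2\gamma.$$

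This proves the claim, so the regret is at least $(\gamma-4\delta)/(1+2\delta)$. Taking $\delta$ small proves both lower bounds. Proposition 3.1 shows that they are attained. ∎

The default $v$ explains the constant. If it is small, the players can spread over wrong keys and leave each other at most about $v$ to gain. If it is large, a player can secure it with the true key alone. The value $\gamma$ makes these two routes equally poor.

### 4.5 A Consequence for Equilibrium Computation

Lemma 4.5 puts the two utilities on very different scales in order to handle potentials that combine them. Dictatorial potentials do not require this.

**Corollary 4.7.** *For dictatorial specifications, Theorem 4.1 holds even among games in which each player's payoffs have minimum 0 and maximum 1.*

*Proof.* Use the unperturbed basic game with independent uniform true keys, and rescale each utility to $[0,1]$. Each potential matrix is determined by just one true key. Lemma 4.4 gives a realization in which every component is 0-low, and the rest of the proof is unchanged. ∎

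In particular, consider a deterministic algorithm that computes boundedly many behaviors from $U^1$ alone or from $U^2$ alone, and then performs boundedly many rounds of mixing and best responding. It cannot guarantee regret below $\gamma$, even with unlimited computation and optimal mixing weights. The algorithm of Czumaj et al. (2019) belongs to this class and meets the bound.

## 5 Own-Payoff Reasoning Stops at One Half

The minimax specification uses the opponent's payoffs to find a punishing behavior. When level 0 lacks this information, we can hide the punishing actions as well.

**Theorem 5.1.** *For every own-payoff specification, depth $L\ge0$ and $\eta>0$, there is a game in which every profile reachable at depth $L$ has regret at least $1/2-\eta$. Hence, for every $L\ge1$, the minimum worst-case regret of own-payoff depth-$L$ models is $1/2$.*

*Proof.* Choose an integer $J\ge P(q+1)/\theta$ and let $K=J^2$. Draw a uniformly random set $T_1$ of $J$ keys, and draw $a^*$ uniformly from $T_1$. Independently, draw $T_2$ and $b^*$ in the same way. Use the unperturbed basic game with
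$$\nu_1(b)=\mathbf 1[b\notin T_2],\qquad \nu_2(a)=\mathbf 1[a\notin T_1].$$
Call an action of player $i$ a *near miss* if its key belongs to $T_i$ but is not the true key.

The matrix $U^1$ is determined by $(a^*,T_2)$. Conditional on this pair, $b^*$ is uniform on $T_2$, and each key $a\ne a^*$ belongs to $T_1$ with probability $(J-1)/(K-1)\le1/J$. Together with Lemma 4.4, this shows that each of player 1's components puts expected probability at most $(q+1)/J$ on near misses and positive heights combined. Player 2 is symmetric. We may therefore fix a realization in which every component is 0-low and gives near misses probability at most $\theta$.

The bound on near misses is preserved by mixtures. We check that it is also preserved by replies. For a fixed plan, all $K-1$ wrong keys have the same utility. A monotone reply treats them equally, and so gives near misses probability at most $1/J\le\theta$.

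For a best response, suppose the opponent plays near misses with probability at most $\theta$. Consider the true key together with a plan that marks the opponent's true key and uses only rank $N$. This action earns at least $1-\theta-\delta>0$, whereas every wrong key earns a negative utility. A best response therefore uses no near misses.

Now let $s$ be reachable at depth $L$. Both behaviors are $L$-low by Lemma 4.3. With probability at least $1-2\theta$, neither action is a near miss. On this event, the $(O,O)$ entry in Lemma 4.6 is $(1,1)$, and the defaults appearing in all other entries are zero. Thus $\ell_1+\ell_2\ge1$ on this event.

It follows that $\max_i r_i(s)\ge1/2-5\delta$. Each payoff range is at most $1+\delta$, so taking $\delta$ small gives the lower bound. Proposition 3.1 gives the upper bound. ∎

## 6 A Gap Remains When Payoffs Are Normalized

Normalizing a game puts the two utilities on a common scale, which makes potentials that combine them more informative. For payoffs in $[0,1]$, Bosse, Byrka, and Markakis (2010) obtain regret $0.364<\gamma$ from the potential $u_1-u_2$ and two best responses. Nevertheless, linear potentials cannot bring the worst-case regret close to zero.

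**Theorem 6.1.** *For every linear specification, depth $L\ge0$ and $\eta>0$, there is a game in which every profile reachable at depth $L$ has regret at least $1/8-\eta$. The game can be chosen so that both payoff matrices have minimum 0 and maximum 1. Alternatively, it can be chosen so that both have mean 0 and variance 1.*

*Proof.* For each nonzero potential $\alpha x+\beta y$, record the ratio $\beta/\alpha$ if $|\beta|\le|\alpha|$, and $\alpha/\beta$ otherwise. Let $\Lambda\subset[-1,1]$ consist of these ratios and $0$. Choose an integer $J\ge Pq/\theta$ and let $K=1+J|\Lambda|$.

For each player independently, choose a uniformly random labeling of the keys with one true key and exactly $J$ other keys labeled $z$ for each $z\in\Lambda$. Let $\mu_i$ give the labels of player $i$'s keys, with value zero at the true key. Consider the keyed game
$$
\begin{aligned}
u_1&=\mathbf 1[a=a^*]+\mu_2(b)+W(g(b),h(a);0)-\tau|g|,\\
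u_2&=\mathbf 1[b=b^*]+\mu_1(a)+W(h(a),g(b);0)-\tau|h|.
\end{aligned}
$$

Changing the labelings only permutes the actions, and the game is symmetric when the labelings agree. The multiset of payoffs is therefore the same for both players and all labelings. Either normalization in the theorem is thus one fixed affine map applied to both utilities. It changes each linear potential by a fixed affine map, so we may ignore it.

Consider a nonzero potential with $|\beta|\le|\alpha|$. It depends on player 2's labeling only through the function
$$b\mapsto\alpha\mu_2(b)+\beta\,\mathbf 1[b=b^*].$$
This function equals $\beta$ both at $b^*$ and at the $J$ keys labeled $\beta/\alpha$. Reveal both labelings except for which of these $J+1$ keys is true. The potential matrix is then determined, while $b^*$ is uniform over $J+1$ values.

If $|\alpha|<|\beta|$, the same argument hides $a^*$. A zero potential reveals nothing. By Lemma 4.4, there is a realization in which every component is 0-low. By Lemma 4.3, every behavior reachable at depth $L$ is then $L$-low.

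By (3), the deviations of Section 4.4 gain at least
$$\mathbf 1[a\ne a^*]+\mathbf 1[b=b^*](1-W_1)-2\delta$$
for player 1, and at least
$$\mathbf 1[b\ne b^*]+\mathbf 1[a=a^*](1-W_2)-2\delta$$
for player 2. The sum is at least $1-4\delta$ if either key is wrong. The same holds if both keys are true, because $W_1+W_2\le1$, unless both heights equal $N$. That exception has probability at most $\theta$, and the sum there is at least $-4\delta$.

Hence $r_1+r_2\ge1-5\delta$. Each payoff range is at most $4+\delta$, so the regret is at least $(1-5\delta)/(8+2\delta)$. ∎

Linearity matters here. On $[0,1]^2$, the piecewise smooth potential $\lfloor kx\rfloor+(k+1)\lfloor ky\rfloor$ reveals both payoffs to within $1/k$. Components using it can play an agreed equilibrium of the rounded game, which has regret at most $1/k$ when both payoff ranges are 1. Theorem 4.1 covers this potential too, because there the scale of the game is not known in advance.

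The lower bounds $\gamma$, $1/2$ and $1/8$ of Theorems 4.1, 5.1 and 6.1 also apply to QCH with any fixed level distribution of infinite support and $D(0)>0$, including the Poisson. If the distribution has mass $\kappa$ above level $L$, each predicted behavior is within total variation $\kappa$ of a behavior reachable at depth $L$. This changes regret by at most $3\kappa$, and $\kappa\to0$ as $L\to\infty$.

## 7 Conclusions and Discussion

We have measured what a non-strategic level 0 and adaptive iterative reasoning each contribute to the worst-case distance from equilibrium. For piecewise smooth potentials of the raw payoffs, level 0 alone can match own-payoff reasoning of any fixed depth. One reply improves the guarantee from $1/2$ to $(3-\sqrt5)/2$, and no fixed number of further replies improves it again.

This ordering resembles the experimental findings of d'Eon et al. (2025), but our theorems concern the capacity of models and do not explain those data. Our hard games are also far larger than laboratory games. Some growth with $L$ is unavoidable: in a fixed game, a controller can reach an exact equilibrium within $|A_1|+|A_2|$ rounds by the double oracle method (McMahan, Gordon, and Blum 2003).

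Three questions remain. First, for linear potentials on payoffs normalized to $[0,1]$, the optimal guarantee at any depth $L\ge2$ lies between $1/8$ and $0.364$. Finding it would be a step toward measuring what learned potentials add to the four fixed ones. Second, for cognitive hierarchies whose weights and level distribution cannot depend on the game, our bounds leave the interval from $\gamma\approx0.382$ to $\gamma+\gamma^2/2\approx0.455$. Third, with more players, independent opponents need not be able to hold a player to their security value. Inequality (1) then fails, and the value of a rich level 0 may be quite different.
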